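# All-Pairs Vitality Maximization on Directed Graphs Is as Hard as Satisfiability of Near-Quadratic Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The all-pairs vitality maximization problem (VIMAX) of Paul and Martonosi asks which vertices to delete from a network so that as much flow as possible depends on a key vertex. It is NP-hard, and exhaustive search solves it on $n$ vertices in time $2^n$ times a polynomial. We show that the base 2 cannot be lowered, even on simple acyclic directed graphs with unit capacities, unless it can also be lowered for CNF formulas with $N$ variables and $N^2/\log^8N$ clauses of arbitrary width. The reduction uses only $N+o(N)$ vertices. With general capacities, it extends to arbitrary Boolean formulas of that size. When a deletion budget is part of the input, VIMAX on capacitated directed graphs has exactly the same time exponent, relative to its search space, as circuit satisfiability. None of these results uses the Exponential Time Hypothesis. Finally, we give a series-parallel graph on which Paul and Martonosi's Benders decomposition needs $2^{n-3}$ cuts, and plain branch-and-bound on their integer program needs $2^{n-3}$ leaves.

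## 1 Introduction

An attacker usually removes vertices from a network to reduce its flow or lengthen its paths. Paul and Martonosi [18] study a different goal, which is to expose a hidden member of the network by making more of the flow depend on that member. In their *all-pairs vitality maximization problem (VIMAX)*, the input is a capacitated directed graph with a key vertex $k$. The vitality of $k$ is the maximum flow that would be lost without $k$, summed over all source-sink pairs. The task is to remove a set of other vertices so as to maximize it.

Paul and Martonosi prove that VIMAX is NP-hard and formulate it as a mixed integer program (MIP). With several removals allowed, the MIP did not finish within two hours on any of their instances with 36 or more vertices. They propose three remedies: ruling out vertices in advance, limiting the removal subset to about $\sqrt n$ vertices, and Benders decomposition. We ask how much any exact method can gain over trying every removal subset.

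NP-hardness says little about this question. The reduction in [18] turns a formula with $N$ variables and $M$ clauses into a graph with more than $16NM$ vertices. To protect the base 2, a reduction must spend one vertex on each variable and only $o(N)$ vertices on everything else, even when the clauses far outnumber the variables.

The all-pairs objective makes this possible. Different sources solve different flow problems in the same graph, so they can share one small network of auxiliary vertices. In our construction, each source configures this network through its own outgoing edges and uses it to check nearly $N$ clauses. With nearly $N$ sources, the graph checks nearly $N^2$ clauses. For comparison, a simple directed graph of this size is described by only about $N^2$ bits.

Table 1 summarizes the reductions. They are unconditional, and they become lower bounds under the assumption that the satisfiability problem concerned needs time $2^{N-o(N)}$.

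| An exponential improvement on exhaustive search for directed VIMAX with | gives one for satisfiability of |
|---|---|
| unit capacities, no budget (Theorem 1) | CNF formulas with $N^2/\log^8N$ clauses of any width |
| general capacities, no budget (Theorem 2) | arbitrary formulas of size $N^2/\log^8N$ |
| general capacities, budget $\sqrt n$ (Theorem 3) | arbitrary circuits of size $N^2/\log^3N$ |
| general capacities, budget in the input (Theorem 3) | arbitrary circuits, and conversely |

*Table 1: Summary of the reductions. Here $N$ is the number of Boolean variables.*

Section 2 reviews related work, and Section 3 sets up the tools shared by the reductions. Sections 4 and 5 treat VIMAX without and with a budget. Section 6 gives an unconditional lower bound for the MIP and its Benders decomposition, and Section 7 concludes. The proofs are in the appendices.

## 2 Literature review

We first discuss earlier work on vitality maximization, then running-time lower bounds, and then the techniques we borrow.

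### 2.1 Vitality Maximization

Martonosi *et al.* [14] introduced the problem for undirected unit-capacity graphs under the name load maximization. Ovadia [16] proved that version NP-hard, and Paul and Martonosi [18] adapted the argument to capacitated directed graphs. We know of no earlier result that addresses the base of the exponential running time, or that bounds the number of cuts their decomposition needs.

### 2.2 Lower Bounds from Satisfiability

Cygan *et al.* [5] relate exhaustive search for satisfiability to exhaustive search for Hitting Set and similar problems. They measure time by the size of the ground set, so the constraints are free, whereas we count every vertex. Komusiewicz [10] gives conditional lower bounds for many vertex deletion problems, which determine the exponent up to a constant factor. Krauthgamer and Trabelsi [11] reduce satisfiability to computing all-pairs maximum flows. Their graphs are exponentially large, and a source-sink pair represents an assignment. In ours, a pair represents a group of constraints.

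Such bounds were traditionally stated under the Exponential Time Hypothesis or its strong form. Refutations of both were announced in October 2026, through subexponential algorithms for formulas of any *fixed* clause width (see [15, 21]). A reduction from such formulas therefore no longer supports an exponential lower bound. For this reason we start from unbounded width and near-quadratic size. Like Kundu *et al.* [12], we state our results as implications between algorithms.

The classical algorithm for $M$ clauses of arbitrary width takes time $2^{N(1-1/O(\log(M/N)))}$ [4, 19], which is $2^{N-o(N)}$ at our density. We know of no $(2-\varepsilon)^N$ algorithm for any satisfiability problem in Table 1. Assuming hardness at near-quadratic size is, however, stronger than assuming it at unrestricted polynomial size.

### 2.3 Techniques

We use Schuler's width reduction [19], Berkowitz's elimination of negations on inputs of known weight [3], Beneš networks [2], and the random isolating sets familiar from conflict resolution [9]. For general capacities, we add the simulation of circuits by flows due to Goldschlager, Shaw and Staples [7], and universal circuits [20], built by a recursion like that of [8]. The grouping of variables in Section 5 follows [1, 17]. The midpoint argument in Section 6 is standard for branch-and-bound (see [6]).

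Our contribution is to let many sources reconfigure one small flow network, even with unit capacities, and to make the vitality objective protect that network from deletion.

## 3 Optimization framework

### 3.1 Definitions

Graphs are directed unless stated otherwise, and capacities are positive integers written in binary. Let $z_{st}(G)$ be the value of a maximum $s$-$t$ flow in $G$. For distinct vertices $s,t,v$, put

$$\mathcal L^{st}_v(G)=z_{st}(G)-z_{st}(G\setminus\{v\}),\qquad \mathcal L_v(G)=\sum_{\substack{s,t\ne v\\ s\ne t}}\mathcal L^{st}_v(G).$$

VIMAX maximizes $\mathcal L_k(G\setminus S)$ over $S\subseteq V\setminus\{k\}$. Its decision version asks whether the maximum is at least a given number $C$. With a *budget* $m$, we also require $|S|\le m$. We write $n=|V|$ and

$$\mathcal N(n,m)=\sum_{j\le m}\binom nj .$$

Circuits and formulas may use arbitrary gates of fan-in at most two. Their *size* is the number of nodes, including inputs. Logarithms are to base two, and $N$ is assumed sufficiently large. The notation $O^*$ hides factors polynomial in the input length.

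### 3.2 Testers

Let $U$ be a set of Boolean variables, and identify an assignment with its set $X\subseteq U$ of true variables. A *tester* is an acyclic network $H$ whose vertices include $U$ and the following further vertices:

- *sources* $s_1,\dots,s_r$, with $r\ge1$, which have no incoming edges;
- a *sink* $t$, which has no outgoing edges;
- an *alarm* $b$, whose only outgoing edge is a unit edge to $t$.

Let $H_X$ be $H$ with the vertices of $U\setminus X$ deleted. The tester *computes* the functions

$$f_i(X)=\mathcal L_b^{s_it}(H_X)\in\{0,1\},\qquad i=1,\dots,r.$$

A VIMAX solution could delete auxiliary vertices of a tester, or delete all the variables. The first lemma prevents both at little cost.

**Lemma 1.** *Let $H$ be a tester with $n_H$ vertices. Let $U$ be partitioned into $q$ blocks $B_j$ of size at most $h\le n_H$, with integer quotas $0\le h_j\le |B_j|$. In polynomial time, one can add at most $q+n_H/h+h+4$ vertices and some unit edges, creating no parallel edges, to obtain a connected acyclic graph $G$, a key vertex $k$ and a number $C$ with the following property. We have $\mathcal L_k(G\setminus S)\ge C$ if and only if $S\subseteq U$ and $X=U\setminus S$ satisfies*

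$$|X\cap B_j|\ge h_j\ \text{ for all }j,\qquad f_i(X)=0\ \text{ for all }i.$$

The second lemma lets us evaluate a tester one vertex at a time. Call the edge $(v,t)$ the *drain* of $v$, with capacity zero if it is absent.

**Lemma 2.** *Fix $X$ and $i$. Let $R$ be a set of vertices of $H_X$ that contains $s_i$ but neither $b$ nor $t$. Let $F$ be a set of edges with tails in $R$ that includes every edge leaving $R$. Say that a vertex receives the total capacity of its incoming $F$-edges and sends that of its outgoing $F$-edges. Suppose that*

1. *every vertex of $R\setminus\{s_i\}$ receives at least as much as it sends, and*
2. *every vertex outside $R\cup\{b,t\}$ receives at most the capacity of its drain.*

*Then $f_i(X)=1$ if and only if some edge goes from $R$ to $b$.*

The third lemma lets all sources read their variables through a small common set of vertices.

**Lemma 3.** *Given $A_1,\dots,A_r\subseteq U$ of size at most $g$, where $g\ge2$, one can find in polynomial time $O(g\log(rg))$ sets $Y_l\subseteq U$ with the following property. For every $i$ and every $x\in A_i$, some $Y_l$ satisfies $Y_l\cap A_i=\{x\}$.*

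The three lemmas are proved in Appendix A.

## 4 Lower Bounds Without a Budget

### 4.1 Unit Capacities

**Theorem 1.** *Given a CNF formula with $N$ variables and at most $N^2/\log^8N$ clauses of arbitrary width, one can compute in time $2^{o(N)}$ a list of VIMAX decision instances such that:*

- *each graph is simple and acyclic, has unit capacities, and has $N+O(N/\log N)$ vertices;*
- *the formula is satisfiable if and only if some instance is a yes-instance.*

*Hence, for any $c>1$, an $O^*(c^n)$ algorithm for VIMAX on such graphs decides these formulas in time $c^{N+o(N)}$.*

*Proof.* See Appendix B. ∎

The shared network in this proof is a permutation network. A source saturates every connection it does not want, and the drains absorb exactly that extra flow. What remains is a set of private paths that carry the source's variables to the vertices where its clauses are checked.

Theorem 1 also limits preprocessing. A polynomial-time rule that always identified a constant fraction of the vertices as safe to keep would lower the base, and so would speed up satisfiability for these formulas.

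One such rule needs comment. Theorem 2 of [18] says that removing a vertex cannot help if the vertex lacks two vertex-disjoint paths to $k$. Our variable vertices have no directed path to $k$ at all. The proof in [18] uses a cut vertex of an undirected graph, and the statement fails if its paths are read as directed. For example, take unit edges $(s,a),(a,k),(k,t),(a,i),(i,t)$. Then $i$ cannot reach $k$, but removing $i$ raises $\mathcal L_k$ from 1 to 2.

### 4.2 General Capacities

With general capacities, each source can run an arbitrary circuit on the shared network.

**Theorem 2.** *If capacities up to $2^n$ are allowed, the conclusions of Theorem 1 hold for each of the following inputs on $N$ variables:*

*(a) a conjunction of at most $N/\log N$ circuits, each of size at most $N/\log^6N$;*

*(b) a formula of size at most $N^2/\log^8N$.*

*Proof.* See Appendix C. ∎

Thus the barrier for VIMAX as defined in [18] would remain even if a faster algorithm were found for CNF formulas alone.

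## 5 Lower Bounds With a Budget

A small budget shrinks the search space, but it also leaves room in the graph for a general circuit. Let $\alpha_{\mathrm V}$ be the infimum of all $\alpha\ge0$ such that VIMAX, with the budget as part of the input, can be solved in time $O^*(\mathcal N(n,m)^\alpha)$. Let $\alpha_{\mathrm C}$ be the infimum of all $\alpha\ge0$ such that satisfiability of circuits with $N$ inputs can be decided in time $O^*(2^{\alpha N})$.

**Theorem 3.** *For directed graphs with general capacities, the following hold.*

*(a) $\alpha_{\mathrm V}=\alpha_{\mathrm C}$.*

*(b) If the instances with $m=\sqrt n$ can be solved in time $O^*(\mathcal N(n,m)^\alpha)$, then satisfiability of circuits with $N$ inputs and size at most $N^2/\log^3N$ can be decided in time $2^{\alpha N+o(N)}$.*

*Proof.* See Appendix D. ∎

Part (a) says that the flow structure of VIMAX gives no advantage in the exponent over searching the inputs of an arbitrary circuit. Part (b) concerns the budget suggested in [18].

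## 6 Limits of the Mixed Integer Program

For the exact methods of [18], we need no complexity assumption. Their MIP has a binary variable $z_i$ indicating that vertex $i$ is kept. Linear constraints force $w_{ij}=z_iz_j$ for each edge at integer points. Let $u_{ij}$ be the capacities, and let $E'$ be the set of edges not incident to $k$. For fixed $w\in[0,1]^E$, optimizing the remaining variables gives $\Phi(w)=\sum_{s,t}\Phi_{st}(w)$, where

$$\Phi_{st}(w)=z_{st}(G^w)-\min_{y:\;y_t-y_s\ge1}\ \sum_{(i,j)\in E'}u_{ij}\max\{0,\;y_j-y_i-1+w_{ij}\}$$

and $G^w$ has capacities $u_{ij}w_{ij}$. Each $\Phi_{st}$ is concave. At an integer point, it equals the contribution of $(s,t)$ to the vitality.

A *Benders cut* bounds the objective by an affine function that is at least $\Phi$ throughout $[0,1]^E$. By weak duality, every optimality cut in [18, Appendix C] has this form, whichever dual solution is used. Feasibility cuts do not arise, because every $w$ extends to the remaining variables.

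By *plain branch-and-bound* we mean branching on arbitrary linear disjunctions in $(z,w)$ that retain all feasible integer points, and bounding by the linear relaxation. This excludes additional cutting planes and symmetry reduction.

**Theorem 4.** *For every $n\ge4$, there is an undirected, unit-capacity, series-parallel instance on $n$ vertices whose optimum is 2 for every budget $m$. Proving an upper bound below 3 requires at least $\mathcal N(n-3,m)$ Benders cuts, and at least that many leaves in plain branch-and-bound. Without a budget, this number is $2^{n-3}$. Both bounds remain valid after adding the constraints of [18, Section 6.1].*

*Proof.* See Appendix E. ∎

The relaxation is weak because a half-removed vertex still carries flow in the first term of $\Phi_{st}$ but can be treated as fully removed in the second.

## 7 Future Work and Conclusions

We have shown that VIMAX on $N+o(N)$ vertices can express satisfiability instances of near-quadratic size. Lowering the base of exhaustive search on directed graphs would therefore lower it for those instances. The Benders decomposition of [18], and plain branch-and-bound on its MIP, can be forced to generate as many cuts or leaves as a constant fraction of all removal subsets. Several questions remain.

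- **Undirected graphs:** Theorems 1–3 rely on edge directions. An undirected graph has at most $n-1$ distinct maximum flow values, which may prevent this kind of sharing and permit a smaller base.
- **General circuits:** Without a budget, we handle conjunctions of circuits of sublinear size. We do not know how to encode one arbitrary circuit of size $N^{1.1}$ on $N+o(N)$ vertices.
- **Stronger formulations:** The instance in Theorem 4 is easy to solve by inspection, so it is a useful first test for new valid inequalities.

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $W$ be the set of vertices of $H$ outside $U\cup\{s_1,\dots,s_r,b,t\}$. Split $W$ into $\lceil |W|/h\rceil$ further blocks of size at most $h$, and give each a quota equal to its size. Let $q'$ be the total number of blocks.

Add vertices $k,s_0,b'$, a set $P=\{p_1,\dots,p_h\}$, and a vertex $t_j$ for each block $B_j$. Write $\Sigma=P\cup\{s_0,s_1,\dots,s_r\}$. Add the following unit edges:

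- from $s_0$ to every vertex of $P$, and from every vertex of $P$ to every vertex of $U\cup W$;
- into $t_j$ from $b'$, from every vertex of $B_j$, and from every $p_l$ with $l>h_j$;
- from every vertex of $\Sigma$ to $k$, and from $k$ to $b$ and $b'$;
- into $b$ from every vertex of $P\cup\{s_0\}$;
- into $b'$ from every vertex of $P\cup\{s_1,\dots,s_r\}$.

The graph is connected. It is acyclic, with topological order $s_0$, $P$, the sources of $H$, $k$, the rest of $H$, $b'$, and the $t_j$.

Fix $S$ and let $G'=G\setminus S$. Only the vertices of $\Sigma$ can reach $k$, and $k$ can reach only $b,b',t$ and the $t_j$. So only pairs from the first set to the second contribute to $\mathcal L_k(G')$. Let $v\in\Sigma$.

The pair $(v,b)$ contributes exactly one if both ends survive. Indeed, every path through $k$ to $b$ uses the unit edge $(k,b)$, and the path $v,k,b$ can be added to any flow avoiding $k$. The same holds for $(v,b')$.

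Now let $(b^*,t^*)$ be $(b,t)$ or some $(b',t_j)$. A path to $t^*$ through $k$ passes through $b^*$, and a path to $t^*$ through $b^*$ ends with the unit edge $(b^*,t^*)$. If $v$, $b^*$ or $t^*$ is removed, then $(v,t^*)$ contributes nothing. Otherwise, adding the path $v,k,b^*,t^*$ shows that $z_{vt^*}(G')=z_{vt^*}(G'\setminus\{k,b^*\})+1$. Hence

$$\mathcal L_k^{vt^*}(G')=1-\mathcal L_{b^*}^{vt^*}(G'\setminus\{k\}).\tag{1}$$

If $(v,b^*)$ is an edge, the right side is zero. This leaves only the pairs $(s_i,t)$ with $i\ge1$ and the pairs $(s_0,t_j)$. Therefore

$$\mathcal L_k(G')\le C:=2|\Sigma|+r+q'.$$

Equality holds if and only if $S\subseteq U\cup W$ and each of these $r+q'$ pairs contributes one. Assume from now on that $S\subseteq U\cup W$.

Consider $(s_0,t_j)$, and let $d=|B_j\setminus S|+h-h_j$. We claim that its maximum flow is $\min(h,d)$ in $G'\setminus\{k,b'\}$ and $\min(h,d+1)$ in $G'\setminus\{k\}$. The upper bounds come from the edges between $s_0$ and $P$ and from the edges into $t_j$. To attain them, send one unit directly from each $p_l$ with $l>h_j$. Route as many of the other $p_l$ as possible through distinct surviving vertices of $B_j$, or through $b'$ when it is available. By (1), the pair contributes one exactly when $d\ge h$, that is, when $|B_j\setminus S|\ge h_j$.

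These conditions hold for all blocks exactly when $S\subseteq U$ and $X=U\setminus S$ meets the original quotas. In that case, the $s_i$-$t$ paths of $G'\setminus\{k\}$ are precisely those of $H_X$. By (1), the pair $(s_i,t)$ then contributes $1-f_i(X)$. ∎

**Proof of Lemma 2.** Let $c$ be the total capacity of the edges that leave $R$ and do not enter $b$. Saturate every edge of $F$, and let each vertex outside $R\cup\{b,t\}$ forward what it receives along its drain. By the two conditions, this respects the capacities, and no vertex other than $s_i$ has more outflow than inflow. It is therefore a preflow, and it delivers $c$ units to $t$.

Path decomposition gives an $s_i$-$t$ flow of value $c$ that avoids $b$. The cut defined by $R$ then shows that $z_{s_it}(H_X\setminus\{b\})=c$.

If no edge goes from $R$ to $b$, the same cut has capacity $c$ in $H_X$, so $f_i(X)=0$. Otherwise $b$ has excess at least one in the preflow. Sending one unit along $(b,t)$ delivers $c+1$ units, so $f_i(X)=1$. ∎

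**Proof of Lemma 3.** Put each element of $U$ in $Y$ independently with probability $1/g$. For $x\in A_i$,

$$\Pr[Y\cap A_i=\{x\}]\ge \frac1g\Big(1-\frac1g\Big)^{g-1}\ge\frac1{eg}.$$

These probabilities are easy to compute after conditioning on some of the choices. The method of conditional expectations therefore finds a set that serves at least a $1/(eg)$ fraction of the pairs $(i,x)$ not yet served. There are at most $rg$ pairs, so $\lfloor eg\ln(rg)\rfloor+1$ rounds suffice. ∎

## Appendix B: Proof of Theorem 1

We first build a unit-capacity tester for cardinality constraints and then rewrite a CNF formula in that form. We use the following classical result [2; 13, Section 3.2].

**Beneš networks.** *For every power of two $\nu\ge2$, there is a simple acyclic graph with $O(\nu\log\nu)$ vertices, including $\nu$ inputs of in-degree zero and $\nu$ outputs of out-degree zero, in which every non-input has in-degree two. Any one-to-one assignment of outputs to some of the inputs is realized by vertex-disjoint paths. The graph and the paths can be found in polynomial time.*

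A *row* is a list of $\lambda$ constraints of the form $|X\cap Z|\le\kappa$, where $0\le\kappa\le|Z|\le\phi$ and the sets $Z$ in the list are pairwise disjoint. Shorter lists can be padded with $Z=\emptyset$ and $\kappa=0$.

**Lemma 4.** *Given $r$ rows, with $g=\lambda\phi\ge2$, one can build in polynomial time a simple unit-capacity tester with $|U|+r+O(g\log^2(rg))$ vertices such that $f_i(X)=1$ if and only if $X$ violates a constraint of row $i$.*

*Proof.* Write row $i$ as $(Z_{ia},\kappa_{ia})$ for $a=1,\dots,\lambda$, and let $A_i=\bigcup_aZ_{ia}$. Apply Lemma 3. Add empty sets until the number $\nu=O(g\log(rg))$ of sets $Y_l$ is a power of two and at least $g$.

*The shared network.* Take a Beneš network $\Gamma$ with $\nu$ inputs, which we call *ports*. Edges have unit capacity unless stated otherwise.

- Join each $x\in Y_l$ to port $l$.
- Subdivide each edge of $\Gamma$ with a new vertex, called a *valve*.
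- Give each original non-input vertex of $\Gamma$, called a *junction*, a unit drain.
- Add *counters* $\gamma_1,\dots,\gamma_\lambda$. Each has incoming edges from its own $\phi$ outputs of $\Gamma$, a drain of capacity $\phi$, and an edge to $b$.

*The sources.* For each $i$ and each $x\in Z_{ia}$, choose a port $l$ with $Y_l\cap A_i=\{x\}$ and an output belonging to $\gamma_a$. Use distinct outputs for distinct $x\in A_i$; the ports are automatically distinct. Join the chosen ports to the chosen outputs by paths $Q_{ix}$ that are vertex-disjoint for fixed $i$. A valve on none of these paths is *closed* for $i$.

Give $s_i$ an edge to every $x\in A_i$ and to every valve closed for $i$. Also give it an edge of capacity $|Z_{ia}|-\kappa_{ia}$ to each $\gamma_a$, omitted if this number is zero.

*Evaluation.* Fix $i$ and $X$. Call $Q_{ix}$ *live* if $x\in X$ and *dead* otherwise. Let $R$ consist of:

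- $s_i$ and the variables in $X\cap A_i$;
- the ports $l$ with $Y_l\cap X\cap A_i\neq\emptyset$;
- all valves and junctions that are not on dead paths;
- the counters whose constraints in row $i$ are violated.

By the choice of ports, live paths lie entirely inside $R$ and dead paths lie entirely outside it.

Let $F$ contain all edges with tails in $R$, with two exceptions. We omit edges from a variable to a port other than its chosen one, and edges from a port or junction to a closed valve. The omitted edges have their heads in $R$, so $F$ contains every edge leaving $R$. We now check the conditions of Lemma 2.

1. A variable in $R$, its chosen port, and every valve in $R$ each receive one and send one. Any other port in $R$ sends nothing.
2. Sources, variables, ports and valves outside $R$ receive nothing.
3. Because the paths are vertex-disjoint, each valve entering a junction in $R$ is closed or on a live path. Such a junction receives two. It sends one along its drain and at most one more, either to the next valve of its path or to a counter.
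4. A junction on a dead path receives one, from its closed incoming valve. This equals the capacity of its drain.
5. Counter $\gamma_a$ receives
$$(\phi-|Z_{ia}\setminus X|)+(|Z_{ia}|-\kappa_{ia})=\phi+|X\cap Z_{ia}|-\kappa_{ia}.$$
If its constraint is violated, this is at least the $\phi+1$ that it sends. Otherwise it is at most its drain capacity $\phi$.

Only counters have edges to $b$, so Lemma 2 gives the claimed value of $f_i(X)$.

*Unit capacities.* Replace each counter's drain by $\phi$ paths of length two. For each counter $\gamma_a$, add $\phi$ vertices with unit edges to $\gamma_a$. Replace the edge $(s_i,\gamma_a)$ by unit edges from $s_i$ to $|Z_{ia}|-\kappa_{ia}$ of these vertices. No $s_i$-$t$ path uses another source, so these changes preserve the $s_i$-$t$ flow values with and without $b$. They add $2g$ vertices, and the rest of the shared network has $O(\nu\log\nu)=O(g\log^2(rg))$ vertices. ∎

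**Proof of Theorem 1.** Let $L=\lceil\log N\rceil$, so that the formula has $M=O(N^2/L^8)$ clauses. We may assume that no clause mentions a variable twice. Whenever we assign a variable, we simplify the formula and keep the variable as a dummy. We discard any branch containing an empty clause.

*Step 1: Short clauses.* While some clause has more than $L^2$ literals, select $L^2$ of them and branch. In the first branch, replace the clause by the disjunction of the selected literals. In the second, set them all to false. The formula is satisfiable if and only if one of the branches is.

A root-to-leaf path takes the first branch at most $M$ times and the second at most $N/L^2$ times. So there are at most $(M+N+1)^{N/L^2}=2^{O(N/L)}$ leaves.

*Step 2: Few occurrences.* There are now $O(N^2/L^6)$ occurrences of literals. Let $\Delta=\lceil N/L^5\rceil$. Only $O(N/L)$ variables occur in more than $\Delta$ clauses, and we try all assignments to them.

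*Step 3: Blocks and quotas.* Each variable now shares a clause with fewer than $L^2\Delta$ others. Greedily color the variables with $L^2\Delta$ colors so that no clause contains two variables of one color. Split the color classes into blocks of size at most $L$. This gives $q\le N/L+L^2\Delta=O(N/L)$ blocks.

Try every choice of the numbers $h_j=|X\cap B_j|$. There are at most $(L+1)^q=2^{o(N)}$ choices.

*Step 4: Cardinality constraints.* Let $B_{j(x)}$ be the block containing $x$. For a clause $D$, let $D^+$ and $D^-$ be its sets of unnegated and negated variables. Define

$$Z_D=D^-\cup\bigcup_{x\in D^+}\big(B_{j(x)}\setminus\{x\}\big),\qquad \kappa_D=|D|-1+\sum_{x\in D^+}(h_{j(x)}-1).$$

The union is disjoint by Step 3. Suppose that $|X\cap B_j|=h_j$ for all $j$. Then

$$|X\cap(B_{j(x)}\setminus\{x\})|-(h_{j(x)}-1)$$

is one if $x$ is false and zero otherwise. The number of false literals in $D$ is therefore $|X\cap Z_D|-\sum_{x\in D^+}(h_{j(x)}-1)$. So $D$ is satisfied if and only if $|X\cap Z_D|\le\kappa_D$.

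Take these constraints together with $|X\cap B_j|\le h_j$ for every $j$. If some bound is negative, discard this choice of quotas. If a bound exceeds the size of its set, lower it to that size. The formula in the current branch is satisfiable if and only if, for some remaining choice of quotas, some $X$ satisfies all these constraints and has $|X\cap B_j|\ge h_j$ for every $j$.

*Step 5: Rows.* Each constraint involves at most $\phi=L^3$ variables, and each variable lies in at most $L\Delta+1$ constraints. Greedy coloring splits the constraints into $\phi(L\Delta+1)=O(N/L)$ classes, each with pairwise disjoint sets. Split the classes into rows of at most $\lambda=\lceil N/L^6\rceil$ constraints. The number of rows is

$$r\le O(N/L)+(M+q)/\lambda=O(N/L).$$

Since $g=\lambda\phi=O(N/L^3)$, Lemma 4 gives a tester with $N+O(N/L)$ vertices. Lemma 1, with $h=L$, adds $O(N/L)$ vertices and produces the required VIMAX instance. Steps 1–3 create $2^{o(N)}$ branches, each of which is processed in polynomial time. ∎

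## Appendix C: Proof of Theorem 2

We replace the permutation network by a universal circuit. The first step adapts the construction of [7].

**Lemma 5.** *Let $K$ be a circuit of size $\tau$ made of binary AND and OR gates. Suppose each input is either a control bit or a port with an associated set $Y\subseteq U$. For $i=1,\dots,r$, fix a set $A_i\subseteq U$ and a setting of the control bits. Let $f_i(X)$ be the output of $K$ under setting $i$, where a port is true exactly when $Y\cap A_i\cap X\ne\emptyset$. Then one can build in polynomial time a simple tester for $f_1,\dots,f_r$ with $|U|+r+\tau+2$ vertices and capacities at most $2^\tau$.*

*Proof.* We may assume that each gate has two distinct predecessors. Number the nodes $1,\dots,\tau$ in topological order. Put $c(v)=2^{\tau-v}$, so that $c(v)=1+\sum_{v'>v}c(v')$. Use the following edges:

- each wire into a gate $v$, with capacity $c(v)$;
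- a drain of capacity $c(v)$ at each AND gate $v$;
- an edge of capacity $c(v)$ into each port $v$ from every variable in its set;
- an edge of capacity $c(v)$ from $s_i$ to each control bit $v$ that is true in setting $i$;
- an edge of capacity $2^\tau$ from $s_i$ to each $x\in A_i$;
- unit edges from the output to $b$ and from $b$ to $t$.

Fix $i$ and $X$. Let $R$ consist of $s_i$, the variables in $X\cap A_i$, and the true nodes of $K$. Let $F$ contain all edges with tails in $R$.

A variable in $R$ receives $2^\tau$ and sends less. A true node $v$ sends at most $c(v)$ apart from its drain. It receives at least $c(v)$, and it receives $2c(v)$ if it is an AND gate. A false AND gate $v$ receives at most $c(v)$. All other vertices outside $R\cup\{b,t\}$ receive nothing. Lemma 2 applies, and there is an edge from $R$ to $b$ exactly when the output is true. ∎

In the next lemma, a monotone circuit may use any monotone gate of fan-in at most two, including constants.

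**Lemma 6.** *Given monotone circuits $f_1,\dots,f_r$ on $U$, each of size at most $g$, where $g\ge2$, one can build in polynomial time a simple tester for them with $n_H=|U|+r+O(g\log^3(rg))$ vertices and capacities at most $2^{n_H}$.*

*Proof.* A *cell* with arguments $u,v$ is the circuit

$$(c_1\wedge u\wedge v)\vee(c_2\wedge u)\vee(c_3\wedge v)\vee c_4,$$

where the $c_j$ are its own control bits. It can be set to compute any monotone function of $u$ and $v$.

For each power of two $\sigma$, we build a circuit $K_\sigma$ with $\sigma$ *main cells* and $2\sigma$ *external wires*, one for each argument of a main cell. It will simulate any sequence of $\sigma$ monotone gates in which each argument is either an earlier gate or its own external wire, and each gate feeds at most two arguments.

Let $K_1$ be one cell. To build $K_{2\sigma}$, take two copies of $K_\sigma$ and a Beneš network with $2\sigma$ inputs, with a cell at each non-input vertex. Each main cell of the first copy feeds two inputs of the network. In front of each external wire of the second copy, place a cell that selects either a new external wire or the corresponding network output.

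The two copies simulate the two halves of the gate sequence. Vertex-disjoint paths in the network carry the values needed from the first half to the second. By this recursion, $K_\sigma$ has size $O(\sigma\log^2\sigma)$, and its control settings can be found in polynomial time.

Let $A_i$ be the set of variables used by $f_i$. Lemma 3 gives sets $Y_1,\dots,Y_\pi$ with $\pi=O(g\log(rg))$. Rewrite each $f_i$ as a gate sequence whose first $\pi$ gates copy the corresponding ports. Read each variable $x$ from a gate $l$ with $Y_l\cap A_i=\{x\}$. Insert copying gates to reduce the fan-out to two, and pad all sequences to a common power of two $\sigma=O(\pi+g)$.

Attach port $l$ to the first external wire of main cell $l$ in $K_\sigma$, and treat the other external wires as control bits. Lemma 5 now gives the tester. ∎

**Proof of Theorem 2.** (a) Let $L=\lceil\log N\rceil$. Partition the variables into $O(N/L)$ blocks of size at most $L$, and try all $2^{o(N)}$ choices of quotas $h_j$. When $|X\cap B_j|=h_j$, a variable $x\in B_j$ is false exactly when

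$$|X\cap(B_j\setminus\{x\})|\ge h_j.$$

The usual counting recursion computes this condition by a monotone circuit of size $O(L^2)$.

Negate each given circuit. Move its negations to the inputs by computing every gate together with its complement, at a constant-factor cost in size. Then replace each negated input by the condition above. For each block, also add a monotone circuit for $|X\cap B_j|>h_j$.

We obtain $O(N/L)$ monotone circuits of size $O(N/L^4)$. A set $X$ meets the quotas and makes all of them zero exactly when it satisfies the original conjunction and has $|X\cap B_j|=h_j$ for every $j$. Lemma 6, followed by Lemma 1 with $h=L$, gives an instance with $N+O(N/L)$ vertices.

(b) Let $g_0=\lfloor N/(3\log^6N)\rfloor$. While the formula has at least $g_0$ nodes, take a lowest node whose subtree has at least $g_0$ nodes. This subtree has fewer than $2g_0$ nodes. Cut it off and replace it by a leaf. The process produces $O(N/\log^2N)$ pieces, including the final remainder.

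Try all $2^{o(N)}$ assignments of values to the new leaves. Require each removed piece to evaluate to the value of its leaf, and require the remainder to be true. The formula is satisfiable if and only if one of these conjunctions is, and part (a) applies to each of them. ∎

## Appendix D: Proof of Theorem 3

Both parts use the same construction. Let $D$ be a circuit with $N$ inputs and size $\sigma\ge N$. For a parameter $\ell$, split the inputs into $m=\lceil N/\ell\rceil$ groups of size $\ell$, adding dummy inputs if necessary. For group $j$, create a block $B_j$ with one vertex for each of its $2^\ell$ assignments. Give the block quota $2^\ell-1$, and let $U$ be the union of the blocks.

If exactly one vertex is removed from each block, the removed vertices specify an input to $D$. A literal in group $j$ is true under this input exactly when all vertices of $B_j$ whose assignments falsify it are kept. Each literal is therefore an AND of variables in $U$.

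Move the negations of $\neg D$ to its inputs and substitute these ANDs for the literals. Let $f$ be the OR of the resulting circuit and the $m$ conditions $B_j\subseteq X$. This is a monotone circuit of size $O(\sigma+m\ell2^\ell)$. A set $X$ meets the quotas and has $f(X)=0$ exactly when it omits one vertex from each block and the omitted vertices satisfy $D$.

Apply Lemma 5 with one source, $A_1=U$, one port for each variable, and control bits for any constants. Then apply Lemma 1 with $h=2^\ell$. The resulting instance has

$$n=O(\sigma+m\ell2^\ell)$$

vertices. It reaches its target $C$ if and only if $D$ is satisfiable. Every removal subset that reaches $C$ has exactly $m$ vertices, so imposing budget $m$ does not change the answer.

(a) Fix $\varepsilon>0$ and take $\ell=\lceil\varepsilon^{-1}\log\sigma\rceil$. Then $n$ is polynomial in $\sigma$, and $n+1\le2^{(1+2\varepsilon)\ell}$ for large $\sigma$. Hence

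$$\mathcal N(n,m)\le(n+1)^m\le2^{(1+2\varepsilon)(N+\ell)}=2^{(1+2\varepsilon)N}\sigma^{O(1)}.$$

It follows that $\alpha_{\mathrm C}\le(1+2\varepsilon)\alpha_{\mathrm V}$ for every $\varepsilon>0$.

Conversely, the subsets of size at most $m$ can be indexed by strings of $\lceil\log\mathcal N(n,m)\rceil$ bits and decoded in polynomial time. Vitality is also computable in polynomial time. So a polynomial-size circuit with that many inputs can test whether the indexed subset avoids $k$ and gives vitality at least $C$. Binary search on $C$, followed by fixing the input bits one at a time, solves VIMAX with polynomially many satisfiability calls. Thus $\alpha_{\mathrm V}\le\alpha_{\mathrm C}$.

(b) Take $\ell=\lfloor\log N-3\log\log N\rfloor$. Then $m=(1+o(1))N/\log N$. The graph has $O(N^2/\log^3N)$ vertices, which is less than $m^2$ for large $N$.

Pad it to exactly $m^2$ vertices with new vertices whose only edge comes from $s_0$. These vertices affect no vitality value. The budget is now $\sqrt n$, and

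$$\mathcal N(m^2,m)\le(em)^m=2^{N+o(N)}.$$

The assumed algorithm therefore decides $D$ in time $2^{\alpha N+o(N)}$. ∎

## Appendix E: Proof of Theorem 4

Take two adjacent vertices $a_1,a_2$ and $n-2$ further vertices, each adjacent to exactly $a_1$ and $a_2$. One of these further vertices is $k$, and $T$ denotes the other $n-3$. This graph is series-parallel. Represent each edge by two opposite unit edges.

If $a_1$ or $a_2$ is removed, then $k$ has at most one neighbor and its vitality is zero. Suppose instead that $S\subseteq T$. The pairs $(a_1,a_2)$ and $(a_2,a_1)$ each contribute one. Every other surviving pair has maximum flow two both with and without $k$. So every $S\subseteq T$ is optimal, with value 2.

There are $\mathcal N(n-3,m)$ such subsets within the budget. They all satisfy the constraints of [18, Section 6.1], because the graph is 2-connected and both neighbors of $k$ are kept.

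Take two distinct subsets of this kind, and let $(\bar z,\bar w)$ be the midpoint of their integer points. Let $n_1$ and $n_{1/2}\ge1$ count the vertices $x\in T$ with $\bar z_x=1$ and $\bar z_x=1/2$, respectively. Edges incident to $x\in T$ have $\bar w=\bar z_x$, and all other edges have $\bar w=1$.

The first term of $\Phi_{a_1a_2}(\bar w)$ equals $2+n_1+n_{1/2}/2$. In the second term, choose $y_{a_1}=0$, $y_{a_2}=1$, and $y_x=1/2$ for $x\in T$. The edge $(a_1,a_2)$ costs one. Each $x$ with $\bar z_x=1$ costs one in total, and all other edges cost nothing. Hence

$$\Phi_{a_1a_2}(\bar w)\ge 1+n_{1/2}/2\ge3/2.$$

The same bound holds for $(a_2,a_1)$. Every other pair has $\Phi_{st}(\bar w)\ge0$ by concavity, so $\Phi(\bar w)\ge3$.

For the Benders master problem to have value below 3, each of our integer points needs a cut whose value there is below 3. A cut that served two points would be below 3 at their midpoint, where it must be at least $\Phi(\bar w)\ge3$. So each point needs its own cut.

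In plain branch-and-bound, the leaf polyhedra cover all feasible integer points. A leaf containing two of our points contains their midpoint, so its relaxation has value at least 3. Each point therefore needs its own leaf. ∎
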